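# On the Optimal Number of Rows in Preconditioners and Exact Subproblems for Indefinite Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many reweighted rows of a uniquely solvable indefinite least-squares (ILS) problem are needed, in the worst case, to approximate its Hessian or to reproduce its solution. Let $\gamma_1\le\dots\le\gamma_n$ be positive lower bounds for the eigenvalues of the Hessian relative to its positive part. Let $N(\gamma,\varepsilon)$ be the number of pairs $i\le j$ with $i\varepsilon^2\gamma_i\gamma_j\le1$. We construct a subproblem with $O(N(\gamma,\varepsilon))$ rows that has exactly the same solution and the same Hessian up to a factor $1\pm\varepsilon$. For $\gamma_n\le1/2$ and $\varepsilon\le1/2$ this size is optimal: some problems require $\Omega(N(\gamma,\varepsilon))$ rows for the Hessian alone, and some require $\Omega(N(\gamma,1))$ rows for the solution alone. Combined with block regularization, the construction gives the optimal trade-off between size and condition number when only the smallest eigenvalue is prescribed. The main tool is a sharp sparsification theorem, in the spectral norm, for sums of positive semidefinite matrices with arbitrary eigenvalue bounds.

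## 1 Introduction

The indefinite least-squares (ILS) problem of Chandrasekaran, Gu and Sayed [1] is

$$
\min_x\ (b-Ax)^T\mathcal J(b-Ax),\qquad
A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad
\mathcal J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},
\tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$ and $m=p+q$. Put

$$
P=A_1^TA_1,\qquad Q=A_2^TA_2,\qquad H=A^T\mathcal JA=P-Q.
$$

We assume throughout that the Hessian $H$ is symmetric positive definite. This is equivalent to (1.1) having a unique solution $x_*$.

The eigenvalues of $P^{-1}H$ lie in $(0,1]$, and we call them the *gaps* of the problem. A small gap marks a direction in which the two blocks almost cancel. A *profile* is a nondecreasing vector $\gamma\in(0,1]^n$. The problem *has profile* $\gamma$ if its $j$th smallest gap is at least $\gamma_j$ for every $j$.

Dense ILS problems are solved by QR-Cholesky or hyperbolic QR factorization [1, 2]. For large problems, recent work has concentrated on block splitting iterations and preconditioners [3, 4, 5]. The relaxed block-regularized splitting (RBRS) preconditioner of Khatun [3] solves systems with $S+P$, where $S$ is positive definite. The analysis in [3] shows that its nontrivial preconditioned eigenvalues are those of $(S+P)^{-1}H$. The smallest one therefore lies below the smallest gap, whatever $S$ is.

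To do better, a preconditioner must reproduce the cancellation between the blocks. We ask how much of the data this takes. For $w\ge0$ and $W=\operatorname{diag}(w)$, consider the subproblem

$$
\min_x\ (b-Ax)^TW\mathcal J(b-Ax),\qquad H_w=A^TW\mathcal JA.
\tag{1.2}
$$

It is an ILS problem formed from rescaled rows of $A$, so it inherits their sparsity. Its size is the number $\|w\|_0$ of nonzero weights.

For definite least squares, Carathéodory's theorem shows that $2n$ rows reproduce the solution. Batson, Spielman and Srivastava [6] showed that $O(n/\varepsilon^2)$ rows reproduce the Hessian within a factor $1\pm\varepsilon$; see [7] for summands of higher rank. For the ILS Hessian, this theorem, its stable-rank version by Cohen, Nelson and Woodruff [8], and Carathéodory's theorem give, respectively,

$$
O\Big(\frac n{\varepsilon^2\gamma_1^2}\Big),\qquad
O\Big(\frac1{\varepsilon^2\gamma_1}\sum_j\frac1{\gamma_j}\Big),\qquad
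\frac{n(n+1)}2
\tag{1.3}
$$

rows. We show that the correct worst-case quantity is

$$
N(\gamma,\varepsilon)=\#\{(i,j):\ 1\le i\le j\le n,\ \ i\,\varepsilon^2\gamma_i\gamma_j\le1\}.
\tag{1.4}
$$

It is bounded by each expression in (1.3), and it can be polynomially smaller than all three. For $\gamma_j=j/(2n)$ and fixed $\varepsilon$ it has order $n^{3/2}$, whereas (1.3) gives $n^2$.

The main contributions are the following.

- We prove a sparsification theorem for positive semidefinite sums in terms of all their eigenvalues (Theorem 1). It is sharp up to an absolute constant whenever the tolerance is at most a quarter of the largest eigenvalue bound (Theorem 6).
- Every ILS problem with profile $\gamma$ has a subproblem with $O(N(\gamma,\varepsilon))$ rows, the same solution, and the same Hessian up to $1\pm\varepsilon$ (Theorem 2). For $\gamma_n,\varepsilon\le1/2$ we prove matching worst-case lower bounds, separately for the Hessian and for the solution (Theorem 5 and Corollary 1).
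- If all gaps are at least $\gamma_*\le1/2$, the worst-case number of rows needed for preconditioned condition number $\kappa\ge2$ has order $n\min\{n,\,1+(\kappa\gamma_*)^{-2}\}$. Block regularization followed by sparsification attains it.
- For any $k<n$, a randomized algorithm finds the Hessian approximation in $(k+1)\operatorname{nnz}(A)+\operatorname{poly}(n/(\varepsilon\gamma_{k+1}))$ exact operations, up to logarithmic factors that include $\log(1/\gamma_1)$ (Theorem 3).

Our construction uses sparsification by partial coloring, due to Reis and Rothvoss [9]. We use the deterministic form developed by Pesenti and Vladu [10] and by Lau, Wang and Zhou [11], which also admits linear constraints. The new ingredients are a version in which the costs of different accuracies add, a decomposition of the error into exactly preserved entries and rescaled strips, and the matching examples.

Section 2 introduces the splitting and the size function. Section 3 constructs the weights. Section 4 treats the implementation and the spectrum of the preconditioner. Lower bounds are proved in Section 5, examples are given in Section 6, and Section 7 concludes.

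**Notation:** The rows of $A$ are $a_l^T$, and zero rows are discarded. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector, and $E_{\mathcal I\mathcal L}$ for a submatrix. Reciprocals of vectors are entrywise. The letters $c$ and $C$ denote positive absolute constants. Operation counts refer to exact real arithmetic, with a symmetric eigendecomposition counted as a polynomial-cost step.

## 2 Row-Reduced Block Regularized Splitting of the Augmented System

As in [3], problem (1.1) is equivalent to a linear system with coefficient matrix $\mathcal K$ below. Given weights $w$, we use the regularization $S=H_w-H$ and the splitting

$$
\mathcal K=\begin{bmatrix}I_p&A_1&0\\-A_1^T&0&A_2^T\\0&A_2&I_q\end{bmatrix}
=\mathscr P_w-\operatorname{diag}(0,S,0),\qquad
\mathscr P_w=\begin{bmatrix}I_p&A_1&0\\-A_1^T&S&A_2^T\\0&A_2&I_q\end{bmatrix}.
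$$

Unlike the RBRS preconditioner, $\mathscr P_w$ retains the block $A_2^T$. Eliminating its identity blocks leaves the Schur complement $H+S=H_w$. The only matrix to be factored therefore comes from the selected rows.

To count these rows, let $\lambda_1\ge\dots\ge\lambda_n>0$ and define

$$
h_j=\max_{i\le j}\min\{i,\lambda_i\lambda_j\},\qquad \Psi(\lambda)=\sum_{j=1}^nh_j .
$$

The function $\Psi$ is monotone, and

$$
\Psi(t\lambda)\le t^2\Psi(\lambda)\qquad(t\ge1).
\tag{2.1}
$$

Call a pair $(i,j)$ *tight* if $\lambda_i\lambda_j\ge\min\{i,j\}$, and *free* otherwise.

**Lemma 2.1.**

(a) The number of tight pairs with $i\le j$ is at most $\Psi(\lambda)$. If $\lambda_n\ge1$, it is at least $\Psi(\lambda)/2$.

(b) If $(i,j)$ is free, then $\lambda_i\lambda_j\le h_j$. If also $i\le j$, then $h_j\le h_i$.

(c) For all $i$ and $j$, we have $h_i\ge\min\{i,\ h_j,\ h_j\lambda_i/\lambda_j\}$.

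(d) If $\lambda$ varies by a factor of at most $2$ on an interval $\mathcal I$ of indices, then $|\mathcal I|\max_{i\in\mathcal I}h_i\le4\sum_{i\in\mathcal I}h_i$.

*Proof.* (a) For fixed $j$, the indices $i\le j$ that give tight pairs form a possibly empty segment $1,\dots,k_j$. For $k_j<i\le j$ we have $\lambda_i\lambda_j\le\lambda_{k_j+1}\lambda_j<k_j+1$. Hence $k_j\le h_j\le k_j+1$. If $\lambda_n\ge1$, then $k_j\ge1$.

(b) If $i>j$, then $\lambda_i\lambda_j\le\min\{j,\lambda_j^2\}\le h_j$. If $i\le j$, the $i$th term in the definition of $h_j$ equals $\lambda_i\lambda_j$, and no later term is larger. Thus the maximum is attained at an index at most $i$. Since $\lambda_j\le\lambda_i$, this gives $h_j\le h_i$.

(c) Write $h_j=\min\{r,\lambda_r\lambda_j\}$, and use the index $\min\{r,i\}$ in the definition of $h_i$.

(d) Let $h$ be the maximum and $i_*=\max\mathcal I$, so that $h\le i_*$. By (c), $h_i\ge\min\{i,h/2\}\ge ih/(2i_*)$ on $\mathcal I$. The mean of $i$ over $\mathcal I$ is at least $i_*/2$. ∎

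By part (a), every profile $\gamma$ and every $0<\varepsilon\le1$ satisfy

$$
n\le N(\gamma,\varepsilon)\le\Psi\big(1/(\varepsilon\gamma)\big)\le2N(\gamma,\varepsilon).
\tag{2.2}
$$

In view of (2.1), changing $\gamma$ or $\varepsilon$ by a constant factor changes $N$ by at most a constant factor.

## 3 Construction of the Row Weights

We first sparsify several matrix sums with one set of weights. The next proof adapts the walk of [10, 11], with a weighted form of the barrier of [6].

**Lemma 3.1.** Let $M_{lr}\succeq0$ for $1\le l\le m$ and $r$ in a finite set, where $m\ge32$. The order of $M_{lr}$ may depend on $r$. Put $\bar M_r=\sum_lM_{lr}$, and suppose that

$$
\|\bar M_r\|\le\mu_r,\qquad \sum_r\mu_r\operatorname{tr}\bar M_r\le K,\qquad K\ge1.
\tag{3.1}
$$

Let $\mathcal V\subseteq\mathbb R^m$ be a subspace of codimension at most $m/16$. Then some $x\in\mathcal V\cap[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies

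$$
\Big\|\sum_lx_lM_{lr}\Big\|\le259\sqrt{K/m}\qquad\text{for every }r.
$$

It can be found in a number of operations polynomial in $m$, $\max_r\mu_r$ and the sum of the orders.

*Proof.* Let $E(x)$ be block diagonal, with the two blocks $\pm\sum_lx_lM_{lr}$ for each $r$. Let $d$ be its order. Put

$$
\Omega=\bigoplus_r\mu_r(\bar M_r\oplus\bar M_r)+\frac KdI,\qquad \beta=\sqrt{Km}.
$$

We maintain $x\in\mathcal V\cap[-1,1]^m$ and a scalar $u$ such that

$$
R=(uI-E(x))^{-1}\succ0,\qquad \operatorname{tr}(\Omega R)\le\beta .
\tag{3.2}
$$

Since $\operatorname{tr}\Omega\le3K$, this holds for $x=0$ and $u=3\sqrt{K/m}$. It implies $\|R\|\le\rho:=d\beta/K$.

*Choice of direction.* Define

$$
X=\frac{R\Omega R}{\operatorname{tr}(R\Omega R)},\qquad
\phi(y)=\operatorname{tr}\big(XE(y)RE(y)\big).
$$

The quadratic form $\phi$ is positive semidefinite. Both $X$ and $R$ are block diagonal, and we index their blocks by $s=(r,\pm)$. For positive semidefinite matrices, the trace of a product of two is at most the product of their traces. Hence

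$$
\phi(e_l)\le\sum_s\operatorname{tr}(X_sM_{lr})\operatorname{tr}(R_sM_{lr}).
$$

Subadditivity of the square root and the Cauchy–Schwarz inequality, first in $l$ and then in $s$, give

$$
\sum_l\sqrt{\phi(e_l)}
\le\sum_s\sqrt{\operatorname{tr}(X_s\bar M_r)\operatorname{tr}(R_s\bar M_r)}
\le\sum_s\sqrt{\operatorname{tr}X_s}\,\sqrt{\mu_r\operatorname{tr}(R_s\bar M_r)}
\le\sqrt\beta .
$$

Suppose that more than $m/2$ coordinates satisfy $|x_l|<1$. By the last display, more than $m/4$ of them also satisfy $\phi(e_l)\le16\beta/m^2$. Restrict $\phi$ to these coordinates. At least half of its eigenvalues are at most $\bar\phi:=32\beta/m^2$. The corresponding eigenvectors span a space of dimension greater than $m/8\ge m/16+2$. This space contains a unit vector $y$ with

$$
y\in\mathcal V,\qquad y^Tx=0,\qquad \operatorname{tr}(XE(y))=0,\qquad \phi(y)\le\bar\phi .
$$

*The step.* Let $\mu=\max_r\mu_r$ and $\eta_0=\min\{(4\mu\rho)^{-1},(64\bar\phi\rho)^{-1/2}\}$. Take the largest $\eta\le\eta_0$ with $x+\eta y\in[-1,1]^m$. Replace $x$ by $x+\eta y$ and $u$ by $u+\delta$, where $\delta=8\bar\phi\eta^2$.

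Put $Z=\eta E(y)-\delta I$. Since $\|E(y)\|\le\mu$ and $\delta\rho\le1/8$, we have $\|R^{1/2}ZR^{1/2}\|\le1/2$. Consequently

$$
0\prec(R^{-1}-Z)^{-1}\preceq R+RZR+2RZRZR .
$$

Also $ZRZ\preceq2\eta^2E(y)RE(y)+2\delta^2R$. The change in $\operatorname{tr}(\Omega R)$, divided by $\operatorname{tr}(R\Omega R)$, is therefore at most

$$
-\delta+4\eta^2\bar\phi+4\delta^2\rho\le0 .
$$

Thus (3.2) is preserved.

*Termination.* Each step increases $\|x\|^2$ by $\eta^2$, so $\sum\eta^2\le m$. Each step either has length $\eta_0$ or fixes a new coordinate at $\pm1$. Hence there are at most $m+m/\eta_0^2$ steps. At the end,

$$
u\le3\sqrt{K/m}+8\bar\phi m=259\sqrt{K/m},
$$

and $E(x)\prec uI$ gives the claim. ∎

**Lemma 3.2.** Assume (3.1) with all $\mu_r\ge1$ and any $m$. Given $t$ linear functionals on $\mathbb R^m$, there is $w\ge0$ with $\|w\|_0\le C(K+t)$ such that the functionals vanish on $w-\mathbf 1$ and

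$$
\Big\|\sum_l(w_l-1)M_{lr}\Big\|\le1\qquad\text{for every }r.
$$

*Proof.* Start from $w=\mathbf 1$. While $m'=\|w\|_0$ exceeds $m_0=C(K+t)$, apply Lemma 3.1 to the matrices $w_lM_{lr}$ with $w_l\ne0$, using the bounds $2\mu_r$ and $2K$. Require that the given functionals vanish on $(w_lx_l)_l$ and that

$$
\sum_lw_lx_l\sum_r\mu_r\operatorname{tr}M_{lr}=0.
$$

After changing the sign of $x$ if necessary, at least $m'/4$ of its entries equal $-1$. Replace $w_l$ by $w_l(1+x_l)$.

Each round multiplies the size of the support by at most $3/4$. At every stage, the accumulated error in each sum is therefore at most

$$
259\sqrt{2K/m_0}\,\sum_{i\ge0}(3/4)^{i/2}\le1
$$

for large $C$. The norms thus stay at most $\mu_r+1\le2\mu_r$, and the extra constraint preserves the weighted sum of traces. By induction, every application of Lemma 3.1 is valid. ∎

We can now prove the general sparsification theorem. Its weights preserve the tight entries exactly and control the free entries one strip at a time.

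**Theorem 1.** Let $\lambda_1\ge\dots\ge\lambda_n>0$ with $\lambda_1\ge1$. Let $M_1,\dots,M_m$ be positive semidefinite $n\times n$ matrices such that the $j$th largest eigenvalue of $\sum_lM_l$ is at most $\lambda_j$ for every $j$. Given $t$ linear functionals on $\mathbb R^m$, there is $w\ge0$ such that they vanish on $w-\mathbf 1$ and

$$
\Big\|\sum_lw_lM_l-\sum_lM_l\Big\|\le1,\qquad \|w\|_0\le C\big(\Psi(\lambda)+t\big).
$$

The weights can be computed deterministically in $\operatorname{poly}(m,n,t)$ operations.

*Proof.* By (2.1), it suffices to obtain error $7$ and then apply that result to the matrices $7M_l$. After an orthogonal change of basis, $\sum_lM_l\preceq\Lambda=\operatorname{diag}(\lambda)$. Write $E=\sum_l(w_l-1)M_l$. We add the constraints

$$
E_{ij}=0\quad\text{for every tight pair }(i,j).
\tag{3.3}
$$

By symmetry and Lemma 2.1(a), these are at most $\Psi=\Psi(\lambda)$ linear conditions.

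*The strips.* Divide the indices with $\lambda_i>1$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_R$ as follows. Let $\ell_r$ be the largest value not yet used, and let $\mathcal I_r$ contain the unused indices with $\lambda_i>\max\{1,\ell_r/2\}$. Then $\ell_{r+1}\le\ell_r/2$. Put $\mathcal I_{R+1}=\{i:\lambda_i\le1\}$.

For $r\le R$, let $g_r=\max_{i\in\mathcal I_r}h_i$, so that $1\le g_r\le n$. Let $\mathcal L_r$ consist of those $j\in\mathcal I_r\cup\dots\cup\mathcal I_{R+1}$ that form a free pair with some $i\in\mathcal I_r$. Lemma 2.1(b) gives

$$
\ell_r\lambda_j\le2h_j,\qquad h_j\le g_r\qquad(j\in\mathcal L_r).
$$

The second inequality is immediate when $j\in\mathcal I_r$. Define

$$
d_{rj}=\Big(\frac{\ell_r\lambda_j}{2h_j}\Big)^{1/4}\le1,\qquad D_r=\operatorname{diag}(d_{rj})_{j\in\mathcal L_r}.
$$

Since the $\ell_r$ decrease geometrically,

$$
\sum_{r:\,j\in\mathcal L_r}d_{rj}^2\le\sum_{i\ge0}2^{-i/2}<4\qquad\text{for every }j.
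\tag{3.4}
$$

*Their total cost.* For $r\le R$, put $\theta_r^2=\sqrt{g_r}/\ell_r$ and

$$
T_rz=\begin{bmatrix}\theta_rz_{\mathcal I_r}\\ \theta_r^{-1}D_r^{-1}z_{\mathcal L_r}\end{bmatrix},\qquad M_{lr}=T_rM_lT_r^T .
$$

Both diagonal blocks of $T_r\Lambda T_r^T$ are diagonal matrices. The entries of the first are at most $\sqrt{g_r}$. Those of the second are

$$
\frac{\ell_r\lambda_j}{\sqrt{g_r}\,d_{rj}^2}=\frac{2h_jd_{rj}^2}{\sqrt{g_r}}\le2\sqrt{g_r}.
$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. We may therefore take $\mu_r=3\sqrt{g_r}$. By Lemma 2.1(d) and (3.4),

$$
\sum_{r\le R}\mu_r\operatorname{tr}\bar M_r
\le3\sum_{r\le R}|\mathcal I_r|g_r+6\sum_{r\le R}\sum_{j\in\mathcal L_r}h_jd_{rj}^2\le36\Psi .
$$

Let $M_{l,R+1}$ be the principal submatrix of $M_l$ on $\mathcal I_{R+1}$, with $\mu_{R+1}=1$. On this set $h_j\ge\min\{1,\lambda_1\lambda_j\}\ge\lambda_j$, so $\operatorname{tr}\bar M_{R+1}\le\Psi$. Thus (3.1) holds with $K=37\Psi$. Lemma 3.2 supplies weights that satisfy (3.3) and the given constraints, with $\|w\|_0\le C(\Psi+t)$.

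*The error.* The off-diagonal block of $T_rET_r^T$ gives

$$
\|E_{\mathcal I_r\mathcal L_r}D_r^{-1}\|\le1\qquad(r\le R).
$$

The principal submatrix of $E$ on $\mathcal I_{R+1}$ also has norm at most $1$. Let $U$ be the block upper triangular part of $E$ for the partition $\mathcal I_1,\dots,\mathcal I_{R+1}$, including the diagonal blocks. By (3.3), block row $r\le R$ of $U$ vanishes outside $\mathcal L_r$. Hence, by (3.4),

$$
\|Uz\|^2\le\sum_{r\le R}\|D_rz_{\mathcal L_r}\|^2+\|z\|^2\le5\|z\|^2 .
$$

Now $E$ equals $U+U^T$ minus the block diagonal part of $U$. Thus $\|E\|\le3\sqrt5<7$.

Finally, $\mu_r\le3\sqrt n$ and the orders sum to $O(n^2)$. The operation count follows from Lemma 3.1. ∎

For another tolerance $\delta>0$, apply the theorem to $M_l/\delta$. When $\lambda_j=1/\varepsilon\ge1$ for all $j$, it gives $O(\min\{n/\varepsilon^2,n^2\})$ terms, which recovers [6, 7] and the Carathéodory bound up to constants.

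**Theorem 2.** Let problem (1.1) have profile $\gamma$, and let $0<\varepsilon<1$. There is $w\ge0$ with $\|w\|_0\le CN(\gamma,\varepsilon)$ such that

$$
(1-\varepsilon)H\preceq H_w\preceq(1+\varepsilon)H
\tag{3.5}
$$

and the unique solution of (1.2) is $x_*$. The weights can be computed deterministically in $\operatorname{poly}(m,n)$ operations, independently of $\gamma$ and $\varepsilon$.

*Proof.* Put $M_l=(2/\varepsilon)H^{-1/2}a_la_l^TH^{-1/2}$. The eigenvalues of $H^{-1/2}PH^{-1/2}$ are the reciprocals of the gaps, and $Q\preceq P$. Theorem 1 therefore applies to the rows of each of $A_1$ and $A_2$, with $\lambda=2/(\varepsilon\gamma)$. In each application, impose the $n$ constraints

$$
\sum_l(w_l-1)(b_l-a_l^Tx_*)\,a_l=0 .
$$

Each block contributes at most $\varepsilon/2$ to $\|H^{-1/2}(H_w-H)H^{-1/2}\|$, which proves (3.5). The constraints give

$$
A^TW\mathcal J(b-Ax_*)=A^T\mathcal J(b-Ax_*)=0.
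$$

Since $H_w\succ0$, the vector $x_*$ is the unique solution of (1.2). The size bound follows from (2.1) and (2.2). ∎

## 4 Proposed Row-Reduced Preconditioner

### 4.1 Algorithmic Implementation

The system $\mathscr P_wz=f$ is solved by

$$
H_wz_2=f_2+A_1^Tf_1-A_2^Tf_3,\qquad z_1=f_1-A_1z_2,\qquad z_3=f_3-A_2z_2 .
$$

The matrix $S$ is never formed. The proof of Theorem 2 does use $H$, and we now show how to obtain (3.5) without forming it. We need two known results.

- The leverage scores $\tau_l=v_l^T(B^TB)^\dagger v_l$ of a matrix $B$ with $n$ columns and at most $m$ rows $v_l^T$ sum to at most $n$. For $m\ge n$, they can all be estimated within a constant factor, with failure probability $\zeta$, in $(\operatorname{nnz}(B)+\operatorname{poly}(n))\operatorname{polylog}(m/\zeta)$ operations [12].
- Let $Y_l$ be independent symmetric $n\times n$ matrices of mean zero, with $\|Y_l\|\le v$ and $\|\sum_l\mathbb EY_l^2\|\le v$. Then $\Pr(\|\sum_lY_l\|>t)\le2n\exp(-3t^2/(8v))$ for $0<t\le1$ [13].

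The next lemma applies Carathéodory's theorem to groups of rows, an idea used in [14].

**Lemma 4.1.** Let $B$ be $A_1$ or $A_2$, let $Z\in\mathbb R^{n\times k}$ with $0\le k\le n$, and let $0<\eta,\zeta<1/2$. With probability at least $1-\zeta$, one can compute $w\ge0$ with $\|w\|_0\le\operatorname{poly}(n/\eta)\operatorname{polylog}(m/\zeta)$ and

$$
B^TWBZ=B^TBZ,\qquad (1-\eta)B^TB\preceq B^TWB\preceq(1+\eta)B^TB .
$$

The cost is $\big((k+1)\operatorname{nnz}(B)+\operatorname{poly}(n/\eta)\big)\operatorname{polylog}(m/\zeta)$ operations.

*Proof.* Put

$$
G=8(nk+1),\qquad \eta'=\frac{\eta}{2\log_2(2m)},\qquad \tau=\frac{c\,\eta'^2}{G\log(m/\zeta)} .
$$

Suppose that the current reweighted matrix has $m'>Cn/\tau$ rows. Compute constant-factor upper estimates of its leverage scores. Keep unchanged the $O(n/\tau)$ rows whose estimate exceeds $\tau$. Assign every other row independently and uniformly to one of $G$ groups.

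Let $\Gamma$ be the Gram matrix of the assigned rows, and let $\Gamma_g$ be $G$ times the Gram matrix of group $g$. Normalize by the current Gram matrix on its range, and apply the inequality above with $v=G\tau$. It shows that every $\Gamma_g-\Gamma$ has normalized norm at most $\eta'$. By the scalar Chernoff bound, every group has at most $2m'/G$ rows. For small $c$, these statements hold together with probability at least $1-\zeta/(2m)$.

The mean of the matrices $\Gamma_gZ\in\mathbb R^{n\times k}$ is exactly $\Gamma Z$. By Carathéodory's theorem, $\Gamma Z$ is a convex combination of at most $nk+1$ of them. Retain those groups with the corresponding weights. This preserves the product with $Z$, and by convexity the normalized error is still at most $\eta'$. At most $m'/4+O(n/\tau)\le m'/2$ rows remain.

Apart from the leverage estimates, a round costs $O((k+1)\operatorname{nnz}(B))+\operatorname{poly}(n)$ operations. There are at most $\log_2m$ rounds, and their relative errors compound to at most $\eta$. Giving each leverage estimation failure probability $\zeta/(2m)$ completes the proof. ∎

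The directions that must be preserved exactly are found by decreasing a regularization parameter. A similar chain of shifts is used for definite sparsification in [15]. Write $H(\theta)=H+\theta P$, and let $P_w$ and $Q_w$ be the reweighted Gram matrices of the two blocks.

**Algorithm 1** (computation of the weights).

*Input:* $A$, an integer $0\le k<n$, the bounds $\gamma_1$ and $\gamma_{k+1}$, and $0<\varepsilon<1$.

1. Use Lemma 4.1 to form $\widehat P$ with $P/2\preceq\widehat P\preceq2P$. Set $\widehat H=\widehat P$ and $L=\lceil\log_2(2/\gamma_1)\rceil$.
2. For $\theta=1,\frac12,\dots,2^{-L},0$, do the following.
   - Let $Z$ contain the eigenvectors of the pencil $(\widehat H,\widehat P)$ for its $k$ smallest eigenvalues.
   - Apply Lemma 4.1 to $A_1$ and to $A_2$, with this $Z$ and $\eta=\varepsilon\gamma_{k+1}/600$.
   - Set $\widehat H=(1+\theta)P_w-Q_w$.
3. Apply Theorem 2, with tolerance $\varepsilon/3$, to the last subproblem.

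**Theorem 3.** Let problem (1.1) have profile $\gamma$. With probability at least $0.9$, Algorithm 1 returns weights that satisfy (3.5) and $\|w\|_0\le CN(\gamma,\varepsilon)$. Its operation count is

$$
L\Big((k+1)\operatorname{nnz}(A)+\operatorname{poly}\big(n/(\varepsilon\gamma_{k+1})\big)\Big)\operatorname{polylog}(2mL).
$$

*Proof.* Take $\zeta=1/(10(2L+5))$, and assume that all calls to Lemma 4.1 succeed. We claim that

$$
\tfrac14H(\theta)\preceq\widehat H\preceq4H(\theta)
\tag{4.1}
$$

at the start of stage $\theta$. This holds for $\theta=1$, because $P\preceq H(1)\preceq2P$.

Under (4.1), the $(k+1)$st smallest eigenvalue of $(\widehat H,\widehat P)$ is at least $\gamma_{k+1}/8$. Write $x=z+v$, where $z\in\operatorname{range}(Z)$ and $v$ lies in the span of the other eigenvectors. This decomposition is $\widehat H$-orthogonal. The error $E=(1+\theta)(P_w-P)-(Q_w-Q)$ satisfies $EZ=0$. Hence

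$$
|x^TEx|=|v^TEv|\le3\eta\,v^TPv\le\frac{48\eta}{\gamma_{k+1}}v^T\widehat Hv
\le\frac{192\eta}{\gamma_{k+1}}x^TH(\theta)x\le\frac\varepsilon3x^TH(\theta)x .
$$

The next parameter $\theta'$ satisfies $H(\theta')\preceq H(\theta)\preceq2H(\theta')$. For $\theta'=0$ this uses $2^{-L}P\preceq H$. Thus (4.1) propagates.

The last subproblem approximates $H$ within $1\pm\varepsilon/3$. It also has $P_w\preceq2P$, so it has profile $\gamma/4$. Theorem 2 now gives the accuracy and the size. The cost follows from Lemma 4.1 and the size of the intermediate subproblems. ∎

### 4.2 Spectral Analysis of the Preconditioned Matrix

Additional regularization reduces the number of rows at the price of a larger condition number.

**Theorem 4.** Let problem (1.1) have profile $\gamma$. Let $\kappa\ge2$ and $\gamma_j^{(\kappa)}=\min\{1,\gamma_j+\kappa\gamma_1\}$. There is $w\ge0$ such that

$$
H\preceq H_w\preceq\kappa H,\qquad
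\|w\|_0\le CN(\gamma^{(\kappa)},1)\le Cn\min\{n,\ 1+(\kappa\gamma_1)^{-2}\}.
$$

For these weights, $S\succeq0$ and all eigenvalues of $\mathscr P_w^{-1}\mathcal K$ are real and lie in $[1/\kappa,1]$.

*Proof.* Put $\theta=(2\kappa/3-1)\gamma_1\ge\kappa\gamma_1/6$. The ILS matrix with blocks $\sqrt{1+\theta}\,A_1$ and $A_2$ has Hessian $H(\theta)$, and $H\preceq H(\theta)\preceq(2\kappa/3)H$. Its $j$th gap is at least

$$
\frac{\gamma_j+\theta}{1+\theta}\ge\frac{\gamma_j^{(\kappa)}}{12}.
$$

Apply Theorem 2 with $\varepsilon=1/5$, multiply all weights by $5/4$, and absorb the factor $1+\theta$ into the weights of $A_1$. Then $H(\theta)\preceq H_w\preceq\frac32H(\theta)$. The size bounds follow from (2.1), (2.2) and (1.4).

Eliminating the first and third blocks gives

$$
\det(\mathcal K-\mu\mathscr P_w)=(1-\mu)^m\det(H-\mu H_w).
$$

The eigenvalues are therefore $1$ and those of $H_w^{-1}H$. ∎

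## 5 Optimality of the Number of Rows

The lower bounds in this section allow weights of either sign. They use weighted complete bipartite graphs and a second-moment estimate, in the spirit of the lower bounds for sparsifiers of complete graphs [6, 16]. The indefinite case has an additional difficulty: a subproblem might discard cancelling rows together. We prevent this by using spare coordinates.

The first lemma distributes a constant fraction of $\Psi$ over disjoint sets of coordinates.

**Lemma 5.1.** Let $n\ge10$ and $\lambda_1\ge\dots\ge\lambda_n>0$. There are pairwise disjoint index sets $\mathcal I_0=\{1\},\mathcal I_1,\dots$ and $\mathcal L_0,\mathcal L_1,\dots$, and numbers $\nu_j>0$, with the following properties. Both $\sum_r|\mathcal I_r|$ and $\sum_r|\mathcal L_r|$ are at most $n/10$. With $\ell_r=\min_{i\in\mathcal I_r}\lambda_i$,

$$
\nu_j\le\lambda_j\le\ell_r,\qquad \ell_r\nu_j\le|\mathcal I_r|\qquad(j\in\mathcal L_r),
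$$

and

$$
\sum_r\ell_r\sum_{j\in\mathcal L_r}\nu_j\ge\frac{\Psi(\lambda)-1}{7200}.
\tag{5.1}
$$

*Proof.* Let $T=\lfloor n/10\rfloor$. For $r\ge0$ with $2^r\le T$, put $\mathcal I_r=\{10t-9:\ 2^{r-1}<t\le2^r\}$.

For each $j=10t-8$ with $1\le t\le T$, choose $i\le j$ that attains $h_j$. Choose $r$ with $2^r\le\lceil i/10\rceil<2^{r+1}$. Then $\ell_r\ge\lambda_i\ge\lambda_j$ and $|\mathcal I_r|\ge i/40$. Put $j$ in $\mathcal L_r$ and set $\nu_j=\min\{\lambda_j,|\mathcal I_r|/\ell_r\}$. This gives $\ell_r\nu_j\ge h_j/40$.

Every index $j'\ge2$ satisfies $j\le j'\le j+17$ for one of the chosen indices $j\ge2$. Lemma 2.1(c) and $h_{j'}\le j'$ give $h_{j'}\le(j'/j)h_j\le10h_j$. Since $h_1\le1$, the sum of $h_j$ over the chosen indices is at least $(\Psi-1)/180$. ∎

Fix a pair $(\mathcal I,\mathcal L)=(\mathcal I_r,\mathcal L_r)$ with $\mathcal L\ne\emptyset$. Write $k=|\mathcal I|$, $\ell=\ell_r$ and $\Sigma=\sum_{j\in\mathcal L}\nu_j$. For $i\in\mathcal I$ and $j\in\mathcal L$, define

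$$
u_{ij}=\sqrt{\frac{\ell\nu_j}\Sigma}\,e_i+\sqrt{\frac{\nu_j}k}\,e_j,\qquad
z_\pm=\frac1{\sqrt2}\Big(\sqrt{\frac\ell k}\sum_{i\in\mathcal I}e_i\pm\frac1{\sqrt\Sigma}\sum_{j\in\mathcal L}\nu_je_j\Big).
$$

On the coordinates $\mathcal I\cup\mathcal L$, let $D$ be diagonal with entries $\ell$ on $\mathcal I$ and $\nu_j$ on $\mathcal L$. Direct calculation gives

$$
\sum_{i,j}u_{ij}u_{ij}^T=D+z_+z_+^T-z_-z_-^T,\qquad z_+^TD^{-1}z_+=1 .
\tag{5.2}
$$

In particular, $z_+z_+^T\preceq D$. For $\delta>0$, the *basic block* on these coordinates has the following rows.

- The positive rows are $\sqrt\delta\,u_{ij}$, $\sqrt\delta\,z_-$, and $e_i$ for $i\in\mathcal I\cup\mathcal L$.
- The negative rows are $\sqrt\delta\,z_+$ and $\sqrt{\delta D_{ii}}\,e_i$ for $i\in\mathcal I\cup\mathcal L$.

By (5.2), this block has $H=I$ and $Q\preceq2\delta D$. Let $w_{ij}$ be the weight of $\sqrt\delta\,u_{ij}$, and put $\bar w_j=k^{-1}\sum_iw_{ij}$.

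**Lemma 5.2.** Suppose that a reweighting of the basic block satisfies $\bar w_j\ge1$ for all $j\in\mathcal L$ and $\|(H_w)_{\mathcal I\mathcal L}\|_F^2\le k\delta^2$. Then at least $\ell\Sigma/2$ of the weights $w_{ij}$ are nonzero.

*Proof.* Let $t$ be the mean of the weights of the two rows $\sqrt\delta\,z_\pm$. Then

$$
(H_w)_{ij}=\delta\nu_j\sqrt{\frac{\ell}{k\Sigma}}\,(w_{ij}-t).
$$

Let $s_j\in[1,k]$ be the number of nonzero $w_{ij}$ for fixed $j$. Minimizing over $t$ and using the Cauchy–Schwarz inequality gives

$$
\sum_i(w_{ij}-t)^2\ge\sum_iw_{ij}^2-k\bar w_j^2\ge k\bar w_j^2\Big(\frac k{s_j}-1\Big)\ge k\Big(\frac k{s_j}-1\Big).
$$

The Frobenius bound and $\ell\nu_j\le k$ now imply

$$
\frac\ell\Sigma\sum_j\frac{\nu_j^2}{s_j}\le1+\sum_j\frac{\ell\nu_j}k\,\frac{\nu_j}\Sigma\le2 .
$$

Since $\sum_j\nu_j^2/s_j\ge\Sigma^2/\sum_js_j$, the claim follows. ∎

**Theorem 5.** Let $\gamma$ be a profile with $\gamma_n\le1/2$.

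(i) For every $\kappa>1$ there is an ILS problem with profile $\gamma$ for which $H\preceq H_w\preceq\kappa H$ implies

$$
\|w\|_0\ge c\Big(n+\Psi\big(1/((\kappa-1)\gamma)\big)\Big).
$$

(ii) There is an ILS problem with profile $\gamma$ for which every subproblem (1.2) with unique solution $x_*$ has $\|w\|_0\ge cN(\gamma,1)$.

*Proof.* In both cases $H_w\succ0$, so $\|w\|_0\ge n$. This settles $n<10$.

For $n\ge10$, take $\delta=\kappa-1$ in (i) and $\delta=1$ in (ii). Apply Lemma 5.1 to $\lambda=1/(4\delta\gamma)$, and form a basic block for every nonempty $\mathcal L_r$. On the coordinates used by these blocks,

$$
H=I,\qquad P=I+Q\preceq\operatorname{diag}\Big(1+\frac1{2\gamma_j}\Big)\preceq\operatorname{diag}(1/\gamma_j).
\tag{5.3}
$$

At least $4n/5$ coordinates are unused. We use them to enforce the hypotheses of Lemma 5.2 in every block. Both bounds then follow from (5.1), (2.1), (2.2) and $\|w\|_0\ge n$.

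(i) Assign a distinct unused index $j'$ to each $j\in\bigcup_r\mathcal L_r$. Replace each row $\sqrt\delta\,u_{ij}$ by the two positive rows

$$
\frac1{\sqrt2}\big(\sqrt\delta\,u_{ij}\pm k^{-1/2}e_{j'}\big).
$$

For each remaining unused coordinate, add the corresponding unit vector as a positive row. The cross terms cancel, so (5.3) holds on all coordinates. The problem thus has profile $\gamma$.

Suppose that $I\preceq H_w\preceq\kappa I$. Let $w_{ij}$ be the mean weight of the two rows that replace $\sqrt\delta\,u_{ij}$. The principal submatrix of $H_w$ on a basic block is the Hessian of that block with these mean weights. Moreover,

$$
\bar w_j=(H_w)_{j'j'}\ge1,\qquad
\|(H_w)_{\mathcal I\mathcal L}\|_F^2\le k\|H_w-I\|^2\le k\delta^2 .
$$

Lemma 5.2 therefore applies.

(ii) Denote the rows of all basic blocks by $a_l$ and their signs by $\sigma_l\in\{1,-1\}$. Consider the following homogeneous linear conditions on their weights:

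$$
\text{all rows other than the }u_{ij}\text{ have one common weight }w_0,\qquad \bar w_j=w_0\ \text{ for all }j.
\tag{5.4}
$$

There are at most $3n/5$ such other rows and at most $n/10$ indices $j$. Hence (5.4) consists of at most $7n/10$ equations. It can be written as $\sum_lw_lv_l=0$, with vectors $v_l$ supported on the unused coordinates. Since $w=\mathbf 1$ satisfies (5.4), we have $\sum_lv_l=0$.

Replace $a_l$ by the two rows $(\pm a_l+\eta v_l)/\sqrt2$. Give both the sign $\sigma_l$ and the right-hand side $\sigma_l$. For each unused coordinate, add a positive unit row with right-hand side $0$.

The matrices $P$ and $Q$ are block diagonal with respect to the used and unused coordinates. On the former, (5.3) holds. On the latter, $P\succeq I$ and $Q\preceq I/2$ for small $\eta>0$, so the gaps there are at least $1/2\ge\gamma_n$. Thus the problem has profile $\gamma$. Also $A^T\mathcal Jb=\sqrt2\,\eta\sum_lv_l=0$, so $x_*=0$.

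Suppose that (1.2) has the unique solution $0$. Then $H_w\succ0$ and $A^TW\mathcal Jb=0$. On the unused coordinates, this equation says that the mean weights of the pairs satisfy (5.4). On each basic block, the principal submatrix of $H_w$ is therefore

$$
w_0I+\sum_{i,j}(w_{ij}-w_0)u_{ij}u_{ij}^T .
$$

Since $\bar w_j=w_0$, we obtain $(H_w)_{\mathcal L\mathcal L}=w_0I$ and $\operatorname{tr}(H_w)_{\mathcal I\mathcal I}=kw_0$. In particular $w_0>0$, and we rescale the weights so that $w_0=1$. Positivity of the Schur complement gives

$$
(H_w)_{\mathcal I\mathcal L}(H_w)_{\mathcal I\mathcal L}^T\prec(H_w)_{\mathcal I\mathcal I}.
$$

Taking traces yields $\|(H_w)_{\mathcal I\mathcal L}\|_F^2<k$. Lemma 5.2 applies again. ∎

**Remark 1.** The identity Hessian in these examples is only a normalization. Replacing $A$ by $AT$, for an invertible $T$, changes neither the gaps nor the admissible weights.

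**Corollary 1.** Let $\gamma_n\le1/2$ and $0<\varepsilon\le1/2$. In the worst case over ILS problems with profile $\gamma$, the least number of rows is, up to absolute constants,

(a) $N(\gamma,\varepsilon)$, if (3.5) is required;

(b) $N(\gamma,1)$, if only the same unique solution is required;

(c) $n\min\{n,1+(\kappa\gamma_*)^{-2}\}$, if $\gamma_j=\gamma_*$ for all $j$ and $H\preceq H_w\preceq\kappa H$ is required for a given $\kappa\ge2$.

*Proof.* The upper bounds are Theorems 2 and 4, with $\varepsilon=1/2$ for (b).

For (a), divide the weights by $1-\varepsilon$ and apply Theorem 5(i) with $\kappa-1=2\varepsilon/(1-\varepsilon)\le4\varepsilon$. Then use (2.1) and (2.2). Part (b) follows from Theorem 5(ii). For (c), use Theorem 5(i) and

$$
\Psi(t\mathbf 1)=\sum_j\min\{j,t^2\}\ge\tfrac12n\min\{n,t^2\}.\qquad\blacksquare
$$

The same vectors show that Theorem 1 is sharp, including when many eigenvalues lie below the tolerance.

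**Theorem 6.** Let $\lambda_1\ge\dots\ge\lambda_n>0$ with $\lambda_1\ge4$. There are rank-one matrices $M_l\succeq0$ with $\sum_lM_l\preceq\operatorname{diag}(\lambda)$ such that $\|\sum_l(w_l-1)M_l\|\le1$ implies $\|w\|_0\ge c\Psi(\lambda)$.

*Proof.* The single matrix $\lambda_1e_1e_1^T$ requires one term. We may therefore assume that $\Psi(\lambda)>45$, which implies $n\ge10$.

Apply Lemma 5.1 to $\lambda/2$. If $\ell_r<2$, move each $j\in\mathcal L_r$ to $\mathcal L_0$ and reset $\nu_j=\min\{\lambda_j/2,1/\ell_0\}$. Its former contribution to (5.1) was at most $\min\{4,\ell_0\lambda_j/2\}$, so this loses a factor of at most $4$. Every remaining pair $(\mathcal I,\mathcal L)$ with $\mathcal L\ne\emptyset$ now has $\ell\ge2$.

Take all the matrices $u_{ij}u_{ij}^T$. By (5.2), their sum is at most $\operatorname{diag}(\lambda)$. Suppose that the error $E$ satisfies $\|E\|\le1$. For each pair, $\operatorname{tr}E_{\mathcal I\mathcal I}\ge-k$ and $\|E_{\mathcal I\mathcal L}\|_F^2\le k$ give

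$$
\sum_{i,j}w_{ij}\nu_j\ge\frac{k\Sigma}2,\qquad
\sum_{i,j}(w_{ij}-1)^2\nu_j^2\le\frac{k^2\Sigma}\ell .
$$

Let $s$ be the number of nonzero $w_{ij}$. Sum $w_{ij}\nu_j=(w_{ij}-1)\nu_j+\nu_j$ over these entries, and use $\nu_j\le k/\ell$. This gives

$$
\frac12\le\sqrt{\frac s{\ell\Sigma}}+\frac s{\ell\Sigma},
$$

and hence $s\ge\ell\Sigma/8$. Summing over the pairs and using (5.1) and (2.1) completes the proof. ∎

## 6 Examples

The examples below evaluate the bounds analytically.

**Example 1 (power-law gaps).** Let $\gamma_j=\frac12(j/n)^\beta$, with $\beta>0$ and $\varepsilon\le1/2$ fixed. The condition in (1.4) becomes $i^{1+\beta}j^\beta\le4n^{2\beta}/\varepsilon^2$. Summing the bound on $i$ over all $j$ gives an upper estimate, and the indices $j\ge n/2$ give a matching lower estimate. The worst-case number of rows is therefore

$$
\Theta\big(n^{2-1/(1+\beta)}\big).
$$

This is subquadratic for every $\beta$. Each expression in (1.3) has order at least $\min\{n^2,n^{1+\beta}\}$.

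**Example 2 (total least squares).** Let $X\in\mathbb R^{p\times n}$ with $p>n$. Let $\sigma$ be the smallest singular value of $B=[X,\ d]$, and assume $\sigma<\sigma_n(X)$. The total least-squares solution $x_{\rm TLS}$ solves an ILS problem with $A_1=X$ and $A_2=\sigma I$. Its gaps are

$$
\gamma_j=1-\sigma^2/\sigma_{n+1-j}(X)^2 .
$$

Apply Theorem 1 to the rows of $X$, as in the proof of Theorem 2 with $\varepsilon=1/2$. Impose the $n+1$ constraints $B^TWBv=B^TBv=\sigma^2v$, where $v=(x_{\rm TLS}^T,-1)^T$. Then $X^TWX\succ\sigma^2I$. By interlacing, $\sigma^2$ is the smallest eigenvalue of $B^TWB$, and it is simple. Thus $O(N(\gamma,1))$ reweighted observations have exactly the same total least-squares solution.

Suppose that $X$ has singular values $1,1/2,\dots,1/n$, like the unperturbed test matrix of [3]. Then $\gamma_j\ge(j-1)/n$. Hence $O(n^{3/2})$ observations suffice, however large $p$ is and however close $\sigma$ is to $1/n$.

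**Example 3 (covariance approximation).** Let a sum of positive semidefinite matrices have eigenvalues at most $j^{-\alpha}$, where $\alpha>1$ is fixed. Let the spectral-norm tolerance be $\delta\le1/4$. With $\lambda_j=j^{-\alpha}/\delta$ and $t_j=\delta^{-2}j^{-\alpha}$, we have

$$
\min\{1,t_j\}\le h_j\le\min\{t_j,\ t_j^{1/(1+\alpha)}\}.
$$

By Theorems 1 and 6, the worst-case number of terms is $\Theta(\delta^{-2/\alpha})$ when $n\ge\delta^{-2/\alpha}$. The stable-rank bound of [8] for rank-one terms gives $O(\delta^{-2})$.

## 7 Conclusions

This paper determined the worst-case number of reweighted rows needed to approximate the Hessian of an ILS problem, or to reproduce its solution, for every gap profile bounded by $1/2$. The answer is the pair count (1.4), up to absolute constants. It follows from a sharp sparsification theorem that depends on the whole spectrum of a positive semidefinite sum. Combined with block regularization, it gives preconditioners with a prescribed spectral interval. Their size is optimal when the condition number is a fixed constant or the profile is constant.

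For large $\kappa$ and a nonconstant profile, Theorems 4 and 5(i) need not match, and the exact trade-off remains open. The algorithms were analyzed in exact arithmetic with unoptimized constants. Their practical performance and floating-point behavior have not been studied here.

## References

[1] S. Chandrasekaran, M. Gu, A. H. Sayed. A stable and efficient algorithm for the indefinite linear least-squares problem. *SIAM J. Matrix Anal. Appl.* 20 (1998), 354–362.

[2] A. Bojanczyk, N. J. Higham, H. Patel. Solving the indefinite least squares problem by hyperbolic QR factorization. *SIAM J. Matrix Anal. Appl.* 24 (2003), 914–931.

[3] P. Khatun. On a class of block-regularized preconditioned iterative methods for indefinite least-squares problems. arXiv:2608.01273 (2026).

[4] M. Kaveh Shaldehi, D. Khojasteh Salkuyeh. Inexact versions of several block-splitting preconditioners for indefinite least squares problems. arXiv:2603.00419 (2026).

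[5] J. Li, L. Meng. The double splitting iteration method for solving the large indefinite least squares problem. arXiv:2605.05551 (2026).

[6] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012), 1704–1721.

[7] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12 (2016), Article 9.

[8] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *Proc. ICALP* (2016).

[9] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *Proc. SODA* (2020).

[10] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *Proc. SODA* (2023).

[11] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *Proc. SOSA* (2025).

[12] K. L. Clarkson, D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *J. ACM* 63 (2017), Article 54.

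[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.

[14] A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. *Proc. NeurIPS* (2019).

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *SIAM J. Comput.* 46 (2017), 456–477.

[16] N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *Proc. SODA* (2018).
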